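# Finding Dense Subgraphs via a Spectral Grid and Greedy Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest $k$-Subgraph (DkS) problem is to choose $k$ vertices of a graph that span as many edges as possible. Papailiopoulos, Mitliagkas, Dimakis and Caramanis showed that the $d$ leading eigenvectors suffice to find a subgraph of about half the optimal density, up to an additive loss of $2|\lambda_{d+1}|$. Only the additive loss remains if the graph is bipartite or its $d$ leading eigenvalues are positive. Their proof rests on an exact low-rank bilinear solver and a randomized reduction to bipartite graphs.

We give a short proof of all three guarantees that needs neither ingredient. A single deterministic algorithm ranks the vertices along a fixed grid of directions and greedily completes each prefix to $k$ vertices. It stays within the original time bound, and the factor $2+o_n(1)$ becomes $2$.

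## 1. Introduction

Let $\mathcal G$ be a simple undirected graph with $n$ vertices and $m$ edges, and let $1\le k\le n$. The *density* of a vertex set is the average degree of the subgraph it induces. In the *Densest $k$-Subgraph* problem (DkS), we look for a $k$-set of the largest density, denoted $\mathsf{opt}$.

The problem contains Clique as a special case, and under a standard complexity assumption it has no polynomial-time approximation scheme (Khot, 2004). General-purpose guarantees, such as the ratio $n^{1/4+\epsilon}$ of Bhaskara et al. (2010), deteriorate with the size of the graph. Papailiopoulos et al. (2014) proved a guarantee that depends on the spectrum instead. Their Theorem 1 is the subject of this paper.

**Our Contributions.** We give an elementary, self-contained proof of that theorem. Order the eigenvalues of the adjacency matrix so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and put $\lambda_{n+1}=0$. For a parameter $d\in\{1,\dots,n\}$, let $\mathsf T_d$ be the time needed to compute the first $d$ eigenpairs.

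**Theorem 1.** *A deterministic algorithm finds, in time $\mathsf T_d+O(k^2n^d)$, a $k$-subgraph whose density $\mathsf{opt}_d$ satisfies*

$$\mathsf{opt}_d\ \ge\ \mathsf{opt}/2-2|\lambda_{d+1}|.$$

*If $\mathcal G$ is bipartite, or if $\lambda_1,\dots,\lambda_d>0$, the same output satisfies $\mathsf{opt}_d\ge\mathsf{opt}-2|\lambda_{d+1}|$.*

The original statement has $2+o_n(1)$ in the denominator, uses randomness, and takes time $O(kn^{d+1})$ after the eigendecomposition. Since $k\le n$, it follows from Theorem 1. As in the original, we count arithmetic operations on exact eigenpairs and treat $d$ as a constant in these time bounds.

Their second theorem follows as it did before.

**Theorem 2.** *Suppose that $k=\Theta(\sqrt m)$ and that some $k$-set spans $\Omega(m)$ edges. Then time $n^{O(1/\epsilon^2)}$ suffices for a $(2+\epsilon)$-approximation of DkS, and for a $(1+\epsilon)$-approximation when $\mathcal G$ is bipartite.*

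Two observations make the proof short.

**A grid replaces the exact solver.** The original proof solves a rank-$d$ bilinear problem exactly. It enumerates the cells of a hyperplane arrangement, resolves ties at their vertices, and perturbs the input into general position. We only round a vector to a grid.

Rounding would normally add an error term, but here the term $2|\lambda_{d+1}|$ absorbs it, even when $\lambda_{d+1}=0$. For general and bipartite graphs, this is because the quantities being ranked are multiples of $1/2$, so a small error alone cannot reverse their order. For positive eigenvalues, it is because rounding and truncation act on orthogonal subspaces.

**A greedy step replaces the random bipartitions.** The original proof treats a general graph by sampling many bipartite subgraphs, solving each, and applying a reverse Markov inequality. We give weight $1/2$ to the vertices of an optimal set, in the analysis only. One inequality about greedy completion then covers both general and bipartite graphs.

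**Scope.** Our algorithm differs from the original one and meets the same specification. We do not revisit that paper's exact bilinear solver, computable upper bounds, nearly-linear time variant or experiments.

### 1.1. Related work

**DkS algorithms:** Estimating the degrees into an unknown optimal set, and then optimizing a linear function, goes back at least to Arora et al. (1995). Our completion step comes from the greedy procedure of Feige et al. (2001), who apply it to the $k/2$ vertices of highest degree. The weight vectors in our analysis are half-integral fractional independent sets (Nemhauser & Trotter, 1974). They play the role of the expectation of the random bipartition in Papailiopoulos et al. (2014).

**The Spannogram:** The exact solver of Papailiopoulos et al. (2014) builds on Karystinos & Liavas (2010) and Asteris et al. (2014). We keep its idea of taking the largest coordinates of vectors in the leading eigenspace. We know of no earlier proof of the full theorem other than the original.

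**Nets in low-dimensional subspaces:** Searching a net of the leading eigenspace is a standard technique (Kolla, 2011; Arora et al., 2010). Nets were applied to dense subgraphs by Alon et al. (2013), and by Papailiopoulos et al. (2014, Theorem 3) for positive eigenvalues, with an extra multiplicative loss.

The algorithm closest to ours is the bilinear solver of Asteris et al. (2016), which also follows each net point with two linear maximizations. In our normalization, their Lemma 3.3 loses $2|\lambda_{d+1}|+2\epsilon|\lambda_1|$ on the bilinear problem, for a net of accuracy $\epsilon$. What we add is an analysis in which the net contributes no term of its own, together with a deterministic passage to a single $k$-set.

## 2. Proposed Algorithm

Let $A$ be the adjacency matrix and $\mathbf 1_X$ the indicator vector of a vertex set $X$. We write

$$q(y)=y^TAy,\qquad \mu=|\lambda_{d+1}|.$$

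A $k$-set $Z$ then has density $q(\mathbf 1_Z)/k$. Unmarked norms are Euclidean.

Let $V$ be an $n\times d$ matrix of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Split each vector as $y=y^{\parallel}+y^{\perp}$, where $y^\parallel=VV^Ty$. By the spectral theorem,

$$q(y)=q(y^\parallel)+q(y^\perp),\qquad \|Ay^\perp\|\le\mu\|y^\perp\|,\qquad |q(y^\perp)|\le\mu\|y^\perp\|^2. \tag{1}$$

### 2.1. DkS through a grid of directions

The directions we try are the integer points on the surface of a cube:

$$\mathcal N=\{z\in\mathbb Z^d:\|z\|_\infty=N\},\qquad N=\lceil 8n\sqrt d\,\rceil .$$

**Step 1:** *Rank the vertices along each direction.* Every prefix of at most $k$ vertices serves as a *seed*.

**Step 2:** *Complete each seed.* Fill the remaining places with the outside vertices that have the most neighbors in the seed.

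Ties are broken arbitrarily in both steps.

> **Algorithm 1** `gridDkS`$(k,d,A)$
>
> 1. Compute $V$ and $\Lambda$.
> 2. **For** every $z\in\mathcal N$ and every $a\in\{0,\dots,k\}$:
>    - let the seed $X$ index the $a$ largest entries of $V\Lambda z$;
>    - let $Y$ be the $k-a$ vertices outside $X$ with the most neighbors in $X$;
>    - record $X\cup Y$.
> 3. **Output** the densest recorded set. Its density is $\mathsf{opt}_d$.

**Computational Complexity.** There are at most $2d(2N+1)^{d-1}=O(n^{d-1})$ directions. For each pair $(z,a)$, plain scans find $X$, $Y$ and the density of $X\cup Y$ in time $O(kn)$. The total is $\mathsf T_d+O(k^2n^d)$.

### 2.2. Approximation Guarantees

The analysis uses three lemmas, all proved in the supplemental material below. The first says that the grid approximates every direction in the leading eigenspace.

**Lemma 1.** *For every $t\in\mathbb R^n$ and $a\in\{0,\dots,k\}$, there are a vector $c$ in the column span of $V$ and a seed $X$ of size $a$ such that*

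$$\|t^\parallel-c\|\le\frac{\|t^\parallel\|}{16n},\qquad (Ac)_i\ge(Ac)_j\quad\text{for all } i\in X,\ j\notin X.$$

The second says that some seed is almost as well connected to a half-integral vector $t$ as any fractional set of the same size. The accuracy of the grid does not appear in the bound.

**Lemma 2.** *Let $t\in\{0,\frac12,1\}^n$, and let the entries of $u\in[0,1]^n$ sum to an integer $a\le k$. Then some seed $X$ of size $a$ satisfies*

$$\mathbf 1_X^TAt\ \ge\ u^TAt-2\mu\sqrt a\,\|t\|.$$

The third turns these connections into edges of a recorded set, even when the seed overlaps the support of $t$.

**Lemma 3.** *Let $X$ be a seed with completion $X\cup Y$. Suppose that the entries of $t\in[0,1]^n$ sum to $|Y|$, and that $t_i+t_j\le1$ for every edge $ij$. Then*

$$q(\mathbf 1_{X\cup Y})\ \ge\ 2\cdot\mathbf 1_X^TAt .$$

Lemmas 2 and 3 give the general and bipartite parts of Theorem 1, through two choices of $t$. The part on positive eigenvalues needs only Lemma 1.

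---

# Supplemental Material

## 1. Proof of Lemma 1: Rounding to the grid

Put $p=V^Tt$ and $\alpha=\|p\|_\infty/N$. If $p\neq0$, round each entry of $p/\alpha$ to a nearest integer, which gives a point $z\in\mathcal N$. If $p=0$, take any $z\in\mathcal N$. In both cases $c=\alpha Vz$ satisfies

$$\|t^\parallel-c\|=\|p-\alpha z\|\le\frac{\alpha\sqrt d}{2}\le\frac{\|p\|}{16n}=\frac{\|t^\parallel\|}{16n}.$$

Since $Ac=\alpha V\Lambda z$ and $\alpha\ge0$, the seed for $(z,a)$ indexes $a$ largest entries of $Ac$. $\square$

## 2. Proof of Lemma 2: Absorbing the rounding error

Take $c$ and $X$ from Lemma 1. Put $w=At$ and $r=At^\perp$, so that

$$w=Ac+A(t^\parallel-c)+r .$$

The vector $t^\parallel$ and every row of $A$ have norm at most $\sqrt n$. By Lemma 1 and Cauchy–Schwarz, every entry of the middle term has absolute value at most $1/16$. Hence, for $i\in X$ and $j\notin X$,

$$w_j-w_i\le\tfrac18+|r_i|+|r_j|.$$

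The left side is a multiple of $\frac12$. If it is positive, then $\frac18\le\frac14(w_j-w_i)$. So, whatever its sign,

$$w_j-w_i\le\tfrac43\big(|r_i|+|r_j|\big). \tag{2}$$

Let $U$ index $a$ largest entries of $w$, so that $u^Tw\le\mathbf 1_U^Tw$. Pair the vertices of $X\setminus U$ with those of $U\setminus X$, and sum (2) over the pairs. At most $2a$ vertices occur, each once. Cauchy–Schwarz and (1) give

$$u^Tw-\mathbf 1_X^Tw\ \le\ \tfrac43\sqrt{2a}\,\|r\|\ \le\ 2\mu\sqrt a\,\|t\|. \qquad\square$$

## 3. Proof of Lemma 3: Greedy completion

Let $h=A\mathbf 1_X$, so that $h_i\ge0$ counts the neighbors of $i$ in $X$. The condition on edges gives

$$q(\mathbf 1_X)\ \ge\ \sum_{i,j\in X}A_{ij}(t_i+t_j)\ =\ 2\sum_{i\in X}t_ih_i .$$

Outside $X$, the weights $t_j$ lie in $[0,1]$ and sum to at most $|Y|$, and $Y$ holds the largest values of $h$. Therefore $\sum_{j\in Y}h_j\ge\sum_{j\notin X}t_jh_j$. Discarding the edges inside $Y$, we obtain

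$$q(\mathbf 1_{X\cup Y})\ \ge\ q(\mathbf 1_X)+2\sum_{j\in Y}h_j\ \ge\ 2\,t^Th\ =\ 2\cdot\mathbf 1_X^TAt. \qquad\square$$

## 4. Approximation Guarantees

### 4.1. Proof of Theorem 1

The running time was bounded in Section 2.1 of the main text. Fix a densest $k$-set $S$ and put $s=\mathbf 1_S$. The set $S$ spans $k\cdot\mathsf{opt}/2$ edges.

**General and bipartite graphs.** Define a vector $t$ supported on $S$ as follows.

- For a general graph, put $t_i=\frac12$ on $S$. If $k$ is odd, reset one of these entries to $0$.
- For a bipartite graph with sides $L$ and $R$, put $t=\mathbf 1_{S\cap R}$.

In both cases $t_i+t_j\le1$ on every edge, the sum $b=\sum_it_i$ is an integer, and $\|t\|^2\le b$. The entries of $u=s-t$ lie in $[0,1]$ and sum to $a=k-b$. Apply Lemma 3 to the seed given by Lemma 2. Since $2\sqrt{ab}\le k$,

$$k\cdot\mathsf{opt}_d\ \ge\ 2u^TAt-4\mu\sqrt{ab}\ \ge\ 2u^TAt-2\mu k. \tag{3}$$

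Now expand over the edges spanned by $S$:

$$u^TAt=\sum_{\text{edges }\{i,j\}\subseteq S}\big[(1-t_i)t_j+(1-t_j)t_i\big].$$

In the general case, each of these edges has an endpoint of weight $\frac12$, so each bracket equals $\frac12$. Then (3) reads $\mathsf{opt}_d\ge\mathsf{opt}/2-2\mu$. In the bipartite case each bracket equals $1$, and (3) reads $\mathsf{opt}_d\ge\mathsf{opt}-2\mu$.

**Positive eigenvalues.** Suppose that $\lambda_1,\dots,\lambda_d>0$. Then the graph has an edge $ij$, and $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ has Rayleigh quotient $-1$. So some eigenvalue is at most $-1$. It is not among the first $d$, and hence $\mu\ge1$.

Take $c$ and $X$ from Lemma 1 with $t=s$ and $a=k$, and put $x=\mathbf 1_X$. Then $x^TAc\ge s^TAc$, so expanding the squares gives

$$q(s)-q(x)\ \le\ q(s-c)-q(x-c).$$

We bound both terms using (1). By Lemma 1, $\|A\|\le n$ and $\mu\ge1$,

$$q(s-c)=q(s^\parallel-c)+q(s^\perp)\ \le\ \frac{n\|s^\parallel\|^2}{(16n)^2}+\mu\|s^\perp\|^2\ \le\ \mu\|s\|^2=\mu k .$$

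Since $q$ is nonnegative on the column span of $V$,

$$q(x-c)=q(x^\parallel-c)+q(x^\perp)\ \ge\ -\mu k .$$

Thus $q(x)\ge q(s)-2\mu k$. The $k$-set $X$ is recorded by the algorithm, so $\mathsf{opt}_d\ge\mathsf{opt}-2\mu$. $\square$

### 4.2. Proof of Theorem 2

This deduction is due to Papailiopoulos et al. (2014). Assume $0<\epsilon\le1$. The hypotheses give $\mathsf{opt}=\Omega(\sqrt m)$, while $(d+1)\mu^2\le\sum_i\lambda_i^2=2m$. So we can choose $d=O(1/\epsilon^2)$, with $d\le n$, such that $2\mu\le\epsilon\cdot\mathsf{opt}/6$.

Both ratios now follow from Theorem 1, because $\frac12-\frac\epsilon6\ge\frac1{2+\epsilon}$ and $1-\frac\epsilon6\ge\frac1{1+\epsilon}$. The number of directions is at most $2d(2N+1)^{d-1}=n^{O(d)}$, which gives the running time. $\square$
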